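# Sharp Convergence Rates for Worst-Case Risk Quantification with Kernel Mean Embedding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu, Jitkrittum, Diehl and Schölkopf approximate the worst-case risk over a maximum mean discrepancy ball by a convex program on $N$ sampled points, and show convergence without a rate. We determine the optimal exponent of convergence for piecewise smooth costs, with smooth kernels and with Matérn kernels. For the probability of violating a smooth constraint in $\mathbb R^d$, random points give error $O(N^{-2/(d+1)})$, whereas a grid can have error of order $N^{-1/d}$. When $d\ge3$, the exponent $2/(d+1)$ persists for arbitrarily rough Matérn kernels, because a rough kernel forces the worst-case distribution to spread out. Over our classes of costs, no point set chosen in advance has a better exponent.

## I. Introduction

Consider a stress test of a control design. An adversary may move probability mass within an ambiguity set, and we ask how much mass can be pushed across a safety constraint. To compute the answer, we restrict the adversary to $N$ candidate locations. The resulting number is too small, which is the unsafe direction, so we need to know how much risk was missed.

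The adversary wants to place mass just across the constraint boundary, where the cost jumps. On a grid, the first available location may be a full mesh width away. Random locations come much closer, and we show that the optimization can exploit them.

#### Discretization of moment problems

Zhu et al. [1] introduced this computation for ambiguity sets that are balls in maximum mean discrepancy (MMD). Their Proposition 1 gives convergence from below for bounded lower semicontinuous costs. The dual problem and chance-constrained versions were developed in [2], [3]. The recent paper [4] notes that finite-constraint implementations still come without a bound on the discretization error.

Rates are known for related problems, as summarized in Table I. Stability results for moment problems [5], [6] and scenario programs [7] are of first order and use Lipschitz continuity. Second-order bounds hold for smooth finite-dimensional problems when points are placed on the boundary [8], [9]. Dümbgen and Walther [10] obtained the rate $(\log N/N)^{2/(d+1)}$ for the convex hull of uniform points in a smooth convex body. Positive kernel quadrature [11], [12] approximates a given measure using samples adapted to it. Here the target measure is unknown and may be singular with respect to the sampling law.

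**Table I. Discretization results**

| Reference | Setting | Error |
|---|---|---|
| [1] | MMD ball, semicontinuous cost | tends to zero |
| [5]–[7] | Lipschitz problems | first order in the mesh width |
| [8], [9] | smooth problems, points on the boundary | second order in the mesh width |
| This paper | MMD ball, jumps, smooth or rough kernel, i.i.d. points | $N^{-\gamma}$ with optimal $\gamma$ |

The *main contributions* are the rates in Proposition 2 and the matching exponents in Proposition 3. For smooth kernels, the proof adapts the second-order cancellation and the cap-volume count behind [8]–[10]. For rough kernels these ideas do not suffice: moving an atom a distance $r$ costs $r^a$ in squared MMD, where $a$ may be close to zero. We prove a regularity estimate for the worst-case distribution that compensates for this loss. The principle that a singular kernel forces an optimizer to spread is known from Balagué, Carrillo, Laurent and Raoul [13], who bounded the dimension of interaction energy minimizers. Our estimate is uniform over scales, holds at jumps of the cost, and accounts for the negative atoms at the data.

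#### Organization

Sec. II sets up the problem. Sec. III states the results, and Sec. IV solves an example. Sec. V concludes. Proofs are collected in Sec. VI.

#### Notation

$\mathcal X\subset\mathbb R^d$ is compact, and $\mathcal P$ is the set of probability measures on it. The cost $l:\mathcal X\to\mathbb R$ is bounded and Borel. Its upper semicontinuous envelope is $\bar l$, and $\operatorname{osc}l=\sup l-\inf l$. We write $\Delta_uF(x)=F(x+u)+F(x-u)-2F(x)$. The positive constants $c,C$ may change from line to line and never depend on $N$ or on the confidence level.

## II. Preliminaries on the kernel moment problem

Let $k$ be a continuous positive definite kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$ and feature map $\phi$. For a signed measure $\tau$ on $\mathcal X$, put $\mu_\tau=\int\phi\,d\tau$ and $\|\tau\|=\|\mu_\tau\|_{\mathcal H}$. Given $\hat P=\frac1M\sum_{j=1}^M\delta_{x_j}\in\mathcal P$ and $\epsilon>0$, the worst-case risk is

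$$V=\sup\Big\{\int l\,dP:\ P\in\mathcal P,\ \|P-\hat P\|\le\epsilon\Big\}.\tag{1}$$

Let $V(Z)$ be the value when $P$ must be supported on a finite set $Z$ together with the data. This is the practical program of [1], with the data included as in its Lemma 2 and its synthetic experiments. For i.i.d. points $z_i\sim Q\in\mathcal P$, write $V_N=V(\{z_1,\dots,z_N\})$.

We use two standard facts from convex analysis. The second is a form of the duality in [2].

**Lemma 1.** *If $\|P-\hat P\|^2\le\epsilon^2+T$ with $T\ge0$, then some mixture of $P$ and $\hat P$ is feasible and has risk at least $\int l\,dP-T\operatorname{osc}l/(2\epsilon^2)$.*

**Lemma 2.** *Replacing $l$ by $\bar l$ does not change $V$, and the supremum is then attained at some $P^*$. There is a multiplier $\lambda\ge0$ such that*

$$\int\bar l\,dP\le V+\lambda(\|P-\hat P\|^2-\epsilon^2)\qquad\text{for all }P\in\mathcal P.\tag{2}$$

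*Every multiplier satisfies $\lambda\le\operatorname{osc}l/\epsilon^2$, and is positive if $V<\sup l$. For any such $P^*$ and $\lambda$, put $\sigma=P^*-\hat P$ and $h=\mu_\sigma$. Then some function $f=2\lambda h+\mathrm{const}$ satisfies $f\ge\bar l$ on $\mathcal X$, with equality $P^*$-almost everywhere.*

We call $P^*$ a worst-case distribution and write $g=f-l\ge0$.

We consider two classes of kernels.

- **Smooth of order $\beta\in(1,2]$:** the gradient of $k$ is $(\beta-1)$-Hölder on bounded subsets of $\mathbb R^{2d}$.
- **Rough of order $a\in(0,2)$:** $k(x,y)=k_0(x,y)-c_0|x-y|^a$, with $k_0\in C^2$ and $c_0>0$.

Gaussian kernels, their finite sums, and Matérn kernels with parameter $\nu>1$ are smooth of order $2$. The Matérn kernel with $\nu=1$ is smooth of every order below $2$. For $\nu<1$ it is rough of order $2\nu$. The Laplace kernel is the case $\nu=1/2$.

## III. Convergence of the kernel mean embedding moment problem

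We first identify the limit for an arbitrary cost. This elementary statement recovers the convergence in [1] in our setting.

**Proposition 1.** *For every $Q$, almost surely*

$$V_N\uparrow V_Q:=\sup\Big\{\int l\,dP:\ P\ll Q+\hat P,\ \|P-\hat P\|\le\epsilon\Big\}.$$

*If $l$ is lower semicontinuous and (1) has a maximizer supported in $\operatorname{supp}Q$, then $V_Q=V$.*

The rate depends on the number of directions in which the cost is well behaved.

**Definition.** The cost has *$n$ smooth directions at $x$*, with constants $\theta\in(0,1]$ and $L$, if there are an $n$-dimensional subspace $E$ and a unit vector $v$ with the following property. Whenever $0<t\le\theta$, $u\in E$, $|u|^2\le\theta t$ and $|w-tv|\le\theta t$, both points $x+w\pm u$ lie in $\mathcal X$, and

$$l(x+w+u)+l(x+w-u)\ge2\bar l(x)-Lt.\tag{3}$$

A $C^2$ cost has $d$ smooth directions at interior points. A piecewise $C^2$ cost has $d-1$ at a jump or kink along a $C^2$ hypersurface, or at a smooth part of $\partial\mathcal X$. It has $d-m$ where $m$ such surfaces meet transversally.

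**Assumption $(A_n)$.** $Q$ dominates $q$ times Lebesgue measure on $\mathcal X$, for some $q>0$. For some worst-case distribution $P^*$, the cost has $n$ smooth directions at $P^*$-almost every point, with common constants $\theta,L$.

Define

$$\gamma(\beta)=\Big(d-n+\frac n\beta\Big)^{-1}.$$

Thus $\gamma(2)$ equals $2/d$ for $n=d$, and $2/(d+1)$ for $n=d-1$.

**Proposition 2 (main result).** *Assume $(A_n)$. Let $N\ge1$ and $\delta\in(0,1)$.*

*(a) If $k$ is smooth of order $\beta$ and $0\le n\le d$, then with probability at least $1-\delta$,*

$$0\le V-V_N\le C(1+\epsilon^{-2})\Big(\frac{\log(e/\delta)}N\Big)^{\gamma(\beta)}.\tag{4}$$

*Here $C$ depends only on $k,\beta,\mathcal X,q,\theta,L$ and $\operatorname{osc}l$. In particular, it is independent of the data and of $\epsilon$.*

*(b) Let $k$ be rough of order $a$, and let $1\le n\le d$. Suppose that the data are interior points of $\mathcal X$, that $l$ is $C^2$ near them, and that (2) holds with some $\lambda>0$. Then (4) holds with*

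$$\beta=\min\{2,n+a\}$$

*and a constant depending on the instance. The only exception is $a=1$ with $n\in\{1,d\}$, where (4) holds for every $\beta\in(1,2)$.*

By Lemma 2, the condition on $\lambda$ is automatic unless the worst-case risk equals $\sup l$. We assume no uniqueness or nondegeneracy of $P^*$. For $n\ge2$, the exponent in (b) does not depend on the roughness of the kernel.

The exponents cannot be improved, even by abandoning random sampling.

**Proposition 3.** *Let $\mathcal X$ be the unit ball and $Q$ be uniform. Consider either*

- *a characteristic kernel that is smooth of order $\beta=2$, with $0\le n\le d$; or*
- *a Matérn kernel with $\nu\le1$, with $1\le n\le d$ and $\beta=\min\{2,n+2\nu\}$.*

*Fix $\gamma'>\gamma(\beta)$. There are $c>0$ and a family of instances, indexed by $y$ in a ball $Y$, that satisfy $(A_n)$ and the conditions on the data and multiplier in Proposition 2(b), such that for every $N\ge1$:*

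1. *For each $y$, we have $V-V_N\ge cN^{-\gamma'}$ with probability at least $1/2$.*
2. *For each set $Z$ of $N$ points, we have $V-V(Z)\ge cN^{-\gamma'}$ on at least half the volume of $Y$.*

*In the first case, and in the second when $n+2\nu\le2$, one may take $\gamma'=\gamma(\beta)$.*

Consequently, for every Matérn kernel and every $1\le n\le d$, the optimal exponent is

$$\Big(d-n+\frac{n}{\min\{2,n+2\nu\}}\Big)^{-1}.$$

### Application: bounding the worst-case probability from both sides

Let $d\ge2$, let $\mathcal X$ be a ball, and let $Q$ be uniform. Let the safe set $S$ be a compact subset of the interior of $\mathcal X$ that is convex or is the closure of a $C^2$ domain. Take $l=\mathbf 1\{x\notin S\}$.

Every $x\in\mathcal X$ lies on the boundary of an open ball in $\mathcal X$, of fixed radius $R$, on which $l\ge\bar l(x)$. Let $v$ be the inward normal of this ball and let $E=v^\perp$. For $p=w\pm u$ as in the definition,

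$$p\cdot v\ge(1-\theta)t,\qquad |p|^2\le10\theta t.$$

For small $\theta$ this gives $|p|^2<2R\,p\cdot v$, so $x+p$ lies in the ball. Hence $(A_{n-1})$ holds with $n=d$, without any knowledge of $P^*$.

For every $C^2$ kernel and every data set, we obtain with probability at least $1-\delta$

$$V_N\le\sup_{\|P-\hat P\|\le\epsilon}P(X\notin S)\le V_N+C(1+\epsilon^{-2})\Big(\frac{\log(e/\delta)}N\Big)^{2/(d+1)}.$$

Now suppose that $V<1$ and that no data point lies on $\partial S\cup\partial\mathcal X$. The same order in $N$ then holds for every Matérn kernel with $\nu<1$ if $d\ge3$. If $d=2$, it holds for $1/2<\nu<1$, and for $\nu<1/2$ we obtain the exponent $(1+2\nu)/(2+2\nu)$.

## IV. An exactly solvable example

Both uniform sampling and gridding are suggested in [1]. A Gaussian kernel and a linear constraint already separate them.

Let $\mathcal X$ be the unit ball in $\mathbb R^d$ with $d\ge2$, and write $x=(s,x')\in\mathbb R\times\mathbb R^{d-1}$. Take $k(x,y)=e^{-|x-y|^2/(2b^2)}$ and

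$$l=\mathbf 1\{s>\tfrac12\},\qquad\hat P=\delta_0,\qquad P^*=\tfrac34\delta_{(1/2,0)}+\tfrac14\delta_{(-1,0)},\qquad\epsilon=\|P^*-\hat P\|.$$

**Proposition 4.** *For every sufficiently large fixed $b$, we have $V=3/4$. Uniform sampling gives*

$$cN^{-2/(d+1)}\le\mathbb E[V-V_N]\le CN^{-2/(d+1)}.$$

*Every grid $Z=\mathcal X\cap j^{-1}\mathbb Z^d$, with $j$ a positive integer, gives $V-V(Z)\ge c|Z|^{-1/d}$.*

In this example, accuracy $\eta$ takes on the order of $\eta^{-(d+1)/2}$ random points, but at least order $\eta^{-d}$ grid points.

## V. Conclusion

The sampled program of [1], used without modification, attains the optimal exponent among point sets chosen in advance. The exponent is set by the geometry of the cost. Among the cases treated, a rough kernel lowers it only when there is a single smooth direction and $a<1$.

Some finer questions remain open. For Matérn kernels with $\nu\le1$, our bounds determine the exponent but, unless $n+2\nu<2$, not factors of size $N^{o(1)}$. Their lower bounds use constructed continuous costs rather than indicators. We have not treated rough kernels when $n=0$.

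## VI. Proofs of theoretical results

### A. Proof of Lemmas 1 and 2

For Lemma 1, give $P$ the weight $(1+T/\epsilon^2)^{-1/2}$, which is at least $1-T/(2\epsilon^2)$.

For Lemma 2, weak compactness gives a maximizer $P^*$ for $\bar l$. Partition $\mathcal X$ into finitely many Borel cells of diameter at most $\eta$. Move the mass of each cell to a point within distance $\eta$ of the cell where $l\ge\sup_{\rm cell}\bar l-\eta$. The embedding changes by $o(1)$ as $\eta\to0$, since $\phi$ is uniformly continuous on $\mathcal X$. By Lemma 1, the values for $l$ and $\bar l$ agree.

The value for $\bar l$ is a concave, nondecreasing function of the squared radius. Any supergradient at $\epsilon^2$ satisfies (2). Taking $P=\hat P$ in (2) bounds $\lambda$. If $\lambda=0$, taking Dirac measures gives $V\ge\sup l$.

Equality holds in (2) at $P^*$, so $P^*$ maximizes $\int\bar l\,dP-\lambda\|P-\hat P\|^2$. Differentiating in the direction $\delta_x-P^*$ gives

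$$\bar l(x)-2\lambda h(x)\le\int(\bar l-2\lambda h)\,dP^*.$$

Take the right-hand side as the constant in $f$. Then $f-\bar l$ is nonnegative and has $P^*$-integral zero. ∎

### B. Proof of Proposition 1

The map $F=(l,\phi)$ takes values in a separable Hilbert space. Let $\Sigma$ be the support of the image of $Q+\hat P$ under $F$.

The means $\int F\,dP$ with $P\ll Q+\hat P$ form a dense subset of $\overline{\operatorname{conv}}\,\Sigma$. Indeed, they lie in this set, and conditioning on preimages of small balls approximates each point of $\Sigma$. Almost surely, the points $F(x_j)$ and $F(z_i)$ form a dense subset of $\Sigma$, so their finite convex combinations have the same closure. By Lemma 1, the constrained supremum over a convex class containing $\hat P$ depends only on this closure. Thus $V_N\uparrow V_Q$.

Let $P^\circ$ be a maximizer supported in $\operatorname{supp}Q$. The measures $\int Q(\,\cdot\mid B(x,\eta))\,dP^\circ(x)$ are absolutely continuous with respect to $Q$. They converge to $P^\circ$ weakly and in MMD as $\eta\to0$. Lower semicontinuity and Lemma 1 give $V_Q=V$. ∎

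### C. A rounding lemma and the proof of Proposition 2(a)

In the next lemma, $n$ and $\beta\in(1,2]$ may be Borel functions of $x$ with finitely many values, provided that $\gamma=(d-n+n/\beta)^{-1}$ is constant. We need this freedom only for $a=1$.

**Lemma 3.** *Let $Q$ be as in $(A_n)$. Let $0\le\tau\le P^*$ be such that $P^*-\tau$ is supported on data points where $g=0$. Let $D\ge1$ be $\tau$-integrable. Suppose that, at $\tau$-almost every $x$, the cost has $n$ smooth directions with common constants, and*

$$|h(x+w+u)+h(x+w-u)-2h(x)|\le CD(x)t\tag{5}$$

*whenever $t\le1$, $|u|^\beta\le t$ and $|w|\le2t$. Suppose also that every Borel map $\zeta:\mathcal X\to\mathcal X$ satisfies*

$$\|\zeta_\#\tau-\tau\|^2\le C\int D(x)|\zeta(x)-x|^\beta\,d\tau(x).\tag{6}$$

*Then (4) holds with exponent $\gamma$.*

*Proof.* Define two rounding costs:

$$e_\pm(x,z)=|z-x|^\beta+\frac1{D(x)}\Big(\frac{g(z)}{1+\lambda}+\big[\pm(h(z)-h(x))\big]_+\Big).$$

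They are bounded by a constant $C_1$, because $g\le2\lambda\operatorname{osc}h+\operatorname{osc}l$.

*Step 1: many points have a small rounding cost.* Fix $x$ satisfying the hypotheses and $f(x)=\bar l(x)$. For $t\le\theta$, put $r=(\theta t)^{1/\beta}$, so that $r^2\le\theta t$. Draw $u$ uniformly from the ball of radius $r$ in $E$. Independently, draw $w$ uniformly from $B(tv,\theta t)$.

The points $z'=x+w+u$ and $z''=x+w-u$ lie in $\mathcal X$ and have the same law. For a given value of $z'$, the admissible $u$ lie in an $n$-dimensional ball of radius at most $\theta t$. The density of $z'$ is therefore at most $Cr^{-n}t^{n-d}\le Ct^{-1/\gamma}$.

By (3) and (5),

$$g(z')+g(z'')\le C(1+\lambda)D(x)t.$$

Both terms are nonnegative, so each obeys this bound. Also by (5), for each sign, at least one of $z',z''$ satisfies $\pm(h(z)-h(x))\le CD(x)t$. Hence, for each sign, $e_\pm(x,z')\le Ct$ with probability at least $1/2$.

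The density bound shows that $\{z:e_\pm(x,z)\le Ct\}$ has volume at least $ct^{1/\gamma}$. After adjusting constants, $Q\{e_\pm(x,\cdot)\le t\}\ge ct^{1/\gamma}$ for all $t\le C_1$. Thus

$$\Pr\Big(\min_{i\le N}e_\pm(x,z_i)>t\Big)\le\exp(-cNt^{1/\gamma})\qquad(t>0).$$

For $p\ge1$, each minimum consequently has $L^p$ norm at most $C(p/N)^\gamma$. By Minkowski's inequality, so does

$$T=\sum_\pm\int D(x)\min_{i\le N}e_\pm(x,z_i)\,d\tau(x).$$

Markov's inequality with $p=\log(e/\delta)$ gives $T\le C(\log(e/\delta)/N)^\gamma$ with probability at least $1-\delta$.

*Step 2: cancel the first-order constraint violation.* Let $\zeta_\pm(x)$ be the first sample point minimizing $e_\pm(x,\cdot)$, and put $P_\pm=P^*-\tau+(\zeta_\pm)_\#\tau$. These probability measures are supported on the samples and the data. They satisfy

$$\int g\,dP_\pm\le(1+\lambda)T,\qquad\|P_\pm-P^*\|^2\le CT,\qquad\pm\int h\,d(P_\pm-P^*)\le T.$$

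Some convex combination $P$ of them therefore has $|\int h\,d(P-P^*)|\le T$, and it inherits the first two bounds. It follows that

$$\|P-\hat P\|^2=\|\sigma\|^2+2\int h\,d(P-P^*)+\|P-P^*\|^2\le\epsilon^2+CT,$$

$$\int l\,dP=V+2\lambda\int h\,d(P-P^*)-\int g\,dP\ge V-(1+3\lambda)T.$$

Lemma 1 and $\lambda\le\operatorname{osc}l/\epsilon^2$ give $V-V_N\le C(1+\epsilon^{-2})T$. ∎

For Proposition 2(a), take $\tau=P^*$ and $D=1$. Since $|\sigma|(\mathcal X)\le2$, the local $C^{1,\beta-1}$ norm of $h$ is bounded in terms of $k$ alone. This gives (5). Moreover,

$$\|\phi(z)-\phi(x)\|^2=k(z,z)-2k(z,x)+k(x,x)\le C|z-x|^\beta,$$

and Jensen's inequality gives (6). All constants have the stated dependence. ∎

### D. Proof of Proposition 2(b)

Write $\sigma=\sigma^+-\sigma^-$ for the Jordan decomposition. Then $\sigma^+\le P^*$ and $\sigma^-\le\hat P$. We apply Lemma 3 with $\tau=\sigma^+$. The remainder $P^*-\sigma^+=\hat P-\sigma^-$ is supported on data points. We have $g=0$ on its atoms, since $l$ is continuous there.

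We use the pair $(n,\beta)$ in the statement, with one modification. If $a=1$ and $1<n<d$, then in small balls around the data we use the pair $(d,\,2d/(2d-n))$. The cost is $C^2$ there, and $\gamma$ is unchanged. In every case $\beta>\max\{1,a\}$. When $a=1$, we also have $\beta<2$ near the data.

Put

$$\omega(\xi)=|\xi|^a,\qquad W_r(\xi)=r^2(r+|\xi|)^{a-2},\qquad D(x)=1+\int|x-y|^{a-\beta}\,d\sigma^-(y),$$

with $W_0=0$ and $\beta$ evaluated at $x$. For $|p|,|p'|\le r$,

$$|\omega(\xi+p+p')-\omega(\xi+p)-\omega(\xi+p')+\omega(\xi)|\le CW_r(\xi)\le Cr^\beta|\xi|^{a-\beta}.\tag{7}$$

To see the first inequality, bound each term if $|\xi|\le4r$, and use the Hessian otherwise. The choice $p'=-p$ covers second differences. Similarly,

$$|\omega(\xi+w)-\omega(\xi)|\le C|w|(|w|+|\xi|)^{a-1}.\tag{8}$$

We first control $\sigma^+$ near the negative atoms.

**Lemma 4.** *We have $\int D\,d\sigma^+<\infty$. If $a\ne1$, the supports of $\sigma^+$ and $\sigma^-$ are disjoint.*

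*Proof.* Let $x_j$ be an atom of $\sigma^-$ of mass $m>0$. Then $\sigma^+(\{x_j\})=0$.

Suppose $a\ne1$. Consider the Taylor remainder of $p\mapsto\omega(\xi+p)$, of order zero if $a<1$ and of order one if $a>1$. It is $O(|p|^a)$ uniformly in $\xi$, and $o(|p|^a)$ for each $\xi\ne0$. Dominated convergence gives

$$g(x_j+p)=g(x_j)+b\cdot p+2\lambda c_0m|p|^a+o(|p|^a)$$

for some vector $b$, which we may take to be zero if $a<1$.

If $g(x_j)>0$, then $g>0$ near $x_j$. If $g(x_j)=0$, then $g\ge0$ forces $b=0$ also for $a>1$, so $g>0$ in a punctured neighborhood. Since $g=0$ holds $\sigma^+$-almost everywhere near $x_j$, the measure $\sigma^+$ vanishes near $x_j$. This proves both claims.

Now suppose $a=1$. Let $x=x_j+u$ be a zero of $g$, with $u\neq0$ small. Then $\Delta_ug(x)\ge0$. Since $l$ and $k_0$ are $C^2$ here and $\lambda>0$,

$$\int\Delta_u\omega(x-y)\,d\sigma(y)\le C|u|^2.$$

The atom at $x_j$ contributes nothing, because $\Delta_u\omega(u)=0$. The other negative atoms contribute $O(|u|^2)$. Also $\Delta_u\omega(\xi)\ge2(|u|-|\xi|)_+$. Hence $\sigma^+(B(x,|u|/2))\le C|u|$.

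Cover the annulus $\rho\le|x-x_j|<2\rho$ by a bounded number of subsets of diameter less than $\rho/2$. Each subset with positive $\sigma^+$-mass contains a zero of $g$. For small $\rho$, the annulus therefore has mass at most $C\rho$. Since $\beta<2$ near the data, summing over dyadic $\rho$ shows that $|x-x_j|^{1-\beta}$ is $\sigma^+$-integrable. ∎

The next lemma is the regularity estimate.

**Lemma 5.** *For $\sigma^+$-almost every $x$ and every $r>0$,*

$$\int W_r(x-y)\,d|\sigma|(y)\le CD(x)r^\beta.\tag{9}$$

*Proof.* The contribution of $\sigma^-$ is bounded by (7). For $r\ge\theta$, the claim follows from $W_r\le r^a$. It remains to bound

$$\Phi(r)=\int W_r(x-y)\,d\sigma^+(y)\qquad(0<r\le\theta).$$

Fix $x\in\operatorname{supp}\sigma^+$ at which $D(x)<\infty$, $f(x)=\bar l(x)$, and (3) holds. The constants below do not depend on $x$.

*Step 1: an upper bound from optimality.* Let $u\in E$ have length $s\in(0,\theta]$. Apply (3) with $t=s^2/\theta$ and $w=tv$. Using $f\ge l$ and $\lambda>0$, and writing $\xi=x-y$, we obtain

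$$\int\big[\omega(\xi+w+u)+\omega(\xi+w-u)-2\omega(\xi)\big]\,d\sigma(y)\le Cs^2.$$

If $a\ge1$, deleting $w$ changes the integrand by $O(s^2)$. Bounding the contribution of $\sigma^-$ by (7) gives

$$\int\Delta_u\omega(x-y)\,d\sigma^+(y)\le CD(x)s^\beta.\tag{10}$$

If $a<1$, deleting $w$ changes the integrand by at most $Cs^2(s+|\xi|)^{2a-2}$. Indeed, (8) bounds the change by $Cs^{2a}$ when $|\xi|\le2s$, and by $Cs^2|\xi|^{a-1}$ otherwise, and $\xi$ is bounded. The total contribution of $\sigma^-$ is $O(s^2)$ by Lemma 4. Splitting according to whether $s+|\xi|\le R$ gives

$$\int\Delta_u\omega(x-y)\,d\sigma^+(y)\le CR^a\Phi(s)+CR^{2a-2}s^2\qquad(0<R\le1).\tag{11}$$

*Step 2: two or more smooth directions.* Fix a plane in $E$ and $\eta>0$. In this plane, the Laplacian of $u\mapsto(|\xi+u|^2+\eta)^{a/2}$ is at least $a^2(|\xi+u|^2+\eta)^{a/2-1}$. On the disc $|u|\le s$, this is at least $a^2((s+|\xi|)^2+\eta)^{a/2-1}$.

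A function whose planar Laplacian is at least $A$ on this disc has boundary mean at least $As^2/4$ above its central value. Letting $\eta\to0$, we find

$$\operatorname*{mean}_{|u|=s}\Delta_u\omega(\xi)\ge\tfrac12a^2W_s(\xi).$$

For $a\ge1$, averaging (10) proves the claim. For $a<1$, average (11) and choose a small constant $R$ to absorb the term containing $\Phi(s)$. This gives $\Phi(s)\le Cs^2$.

*Step 3: one smooth direction.* Let the unit vector $e$ span $E$. Second differences along $e$ can be negative, so we average over scales. We claim that

$$r^{1+a}\int_r^\infty\Delta_{se}\omega(\xi)\,\frac{ds}{s^{2+a}}\ge cW_r(\xi).\tag{12}$$

By continuity, we may assume $\rho=|\xi|>0$. Concavity of $t\mapsto t^{a/2}$ gives

$$\Delta_{se}\omega(\xi)\ge(\rho+s)^a+|\rho-s|^a-2\rho^a.$$

Substitute $t=\rho/s$ and put $b=\rho/r$. The left side of (12) is at least $r^aI(b)/b$, where

$$I(b)=\int_0^b\big[(t+1)^a+|t-1|^a-2t^a\big]\,dt=\int_0^1\big[(b+t)^a-|b-t|^a\big]\,dt.$$

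The last expression is positive. Moreover, $I(b)\sim2b$ as $b\to0$, and $I(b)\sim ab^{a-1}$ as $b\to\infty$. Thus $I(b)/b\ge c(1+b)^{a-2}$, which proves (12).

Integrate (12) against $\sigma^+$. Since $|\Delta_{se}\omega|\le Cs^a$, Fubini's theorem applies, and the range $s>\theta$ contributes at most $Cr^{1+a}$.

If $a\ge1$, then $\beta<1+a$, and (10) gives $\Phi(r)\le CD(x)r^\beta$.

If $a<1$, use (11) with $R=s^{1/4}$. The continuous function $\Psi(r)=r^{-1-a}\Phi(r)$ then satisfies

$$\Psi(r)\le C+C\int_r^\theta s^{-(1+a)/2}\,ds+C\int_r^\theta s^{a/4-1}\Psi(s)\,ds.$$

Both powers of $s$ are integrable at zero. Grönwall's inequality gives $\Psi\le C$. This is the claim, since $\beta=1+a$. ∎

We now check the hypotheses of Lemma 3.

For (5), put $r=t^{1/\beta}$. Since $|w|\le2r$, we have $W_r(\xi+w)\le CW_r(\xi)$. Then (7) and (9) give $|\Delta_uh(x+w)|\le CD(x)t$. It remains to show that $|h(x+w)-h(x)|\le CD(x)t$. For $a\ge1$, this holds because $h$ is locally Lipschitz. For $a<1$, (9) implies

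$$|\sigma|(B(x,\rho))\le CD(x)\rho^{\beta-a}.$$

Since $\beta>1$, dyadic summation gives $\int|x-y|^{a-1}d|\sigma|(y)\le CD(x)$. Now apply (8).

For (6), put $r_x=|\zeta(x)-x|$. We have

$$\|\zeta_\#\tau-\tau\|^2=\iint\big[k(\zeta(x),\zeta(y))-k(\zeta(x),y)-k(x,\zeta(y))+k(x,y)\big]\,d\tau(x)\,d\tau(y).$$

By (7) and $k_0\in C^2$, the integrand is at most

$$CW_{\max\{r_x,r_y\}}(x-y)\le C\big(W_{r_x}(x-y)+W_{r_y}(x-y)\big).$$

Symmetry and (9) give (6). Lemma 3 completes the proof. ∎

### E. Proof of Proposition 3

We prescribe the worst-case distribution and build a cost around it. In the Matérn case, put $a=2\nu$.

*Step 1: the distribution.* We choose a compact set $K\subset(\mathbb R^n\times\{0\})\cap B(0,1/8)$, a probability measure $\pi$ on $K$, and a number $\kappa\ge0$. They will satisfy $\pi(B(x,r))\le Cr^\kappa$, and $K$ will be covered by $Cr^{-\kappa}$ balls of radius $r$, for all $r\le1$.

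- For a kernel smooth of order $2$, take $\pi=\delta_0$ and $\kappa=0$.
- For a Matérn kernel with $n+a>2$, take a product of self-similar Cantor measures, of total dimension $\kappa\in(2-a,n)$.
- For a Matérn kernel with $n=1$ and $a\le1$, take a smooth, compactly supported density on the line, and $\kappa=1$.

In each case $\mu_\pi$ is locally Lipschitz, and its second differences along $E=\mathbb R^n\times\{0\}$ are $O(|u|^2)$. This is immediate in the first case.

In the second case, choose $a'\in(0,a)$ with $2-a'<\kappa$. The second differences of the kernel are bounded by $C|u|^2|x-z|^{a'-2}$, and $\int|x-z|^{a'-2}d\pi(z)$ is bounded. Thus $\mu_\pi$ is locally $C^{1,1}$.

In the third case, derivatives along $E$ fall on the density. The Lipschitz bound follows from (8), since $\int|x-z|^{a-1}d\pi(z)$ is bounded.

*Step 2: the instances.* Let $Y=B(0,1/8)$, and let $\pi_y$ be the translate of $\pi$ by $y\in Y$. Take $\hat P=\delta_{x_1}$ with $|x_1|=1/2$. For $(u,s)\in\mathbb R^n\times\mathbb R^{d-n}$, put $G(u,s)=\operatorname{dist}((u,0),K)^2+|s|$. Define

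$$h_y=\mu_{\pi_y}-\phi(x_1),\qquad\epsilon=\|h_y\|_{\mathcal H}>0,\qquad l=\max\{h_y-\Lambda G(\cdot-y),\,-H-1\}.$$

Here $H=2\sup_{\mathcal X\times\mathcal X}|k|$, and $\Lambda\ge1$ is so large that $l$ is constant near $x_1$ for every $y$.

The function $g=h_y-l$ vanishes on $K+y$ and is at least $\min\{G(\cdot-y),1\}$. For every $P\in\mathcal P$, expanding the square gives

$$\int l\,d\pi_y-\int l\,dP=\int g\,dP+\tfrac12\|P-\pi_y\|^2+\tfrac12\big(\epsilon^2-\|P-\hat P\|^2\big).\tag{13}$$

Thus $\pi_y$ is a worst-case distribution, with multiplier $1/2$. For $x\in K+y$ and $u,w$ as in (3), we have $G(x-y+w\pm u)\le Ct$. Together with Step 1 and the smoothness of $\phi(x_1)$ near $K+y$, this verifies $(A_n)$.

*Step 3: counting useful points.* For small $\eta$, let $J$ be the number of the $N$ points that lie in $y+\{G\le4\eta\}$. This set excludes $x_1$ and has volume at most $C\eta^{d-n+(n-\kappa)/2}$. Apply Markov's inequality, either to uniform points with $y$ fixed, or to uniform $y$ with the points fixed. In both cases, with probability at least $1/2$,

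$$J\le CN\eta^{d-n+(n-\kappa)/2}.\tag{14}$$

Suppose that the discretization error is at most $\eta$, and let $P$ be a discrete optimizer. By (13), $P$ gives mass at least $3/4$ to these $J$ points, and $\|P-\pi_y\|^2\le2\eta$. In particular $J\ge1$. When $\kappa=0$, this contradicts (14) for $\eta=cN^{-\gamma(2)}$ with $c$ small.

For Matérn kernels, $\mathcal H$ is the Sobolev space $H^{(d+a)/2}(\mathbb R^d)$, with an equivalent norm [14, Ch. 10]. Put $\rho=c_1J^{-1/\kappa}$ and take a maximal $\rho$-separated subset of the $J$ points. Fix a smooth function $0\le\chi\le1$ that equals $1$ on $B(0,1)$ and is supported in $B(0,2)$. Let $\psi$ be the sum of $\chi((\cdot-z)/\rho)$ over this subset. For small $c_1$,

$$\int\psi\,dP\ge\tfrac34,\qquad\int\psi\,d\pi_y\le CJ\rho^\kappa\le\tfrac14.$$

The supports have bounded overlap, so $\|\psi\|_{H^m}^2\le CJ\rho^{d-2m}$ for each integer $m\ge0$. Interpolation gives $\|\psi\|_{\mathcal H}^2\le CJ\rho^{-a}$. By Cauchy–Schwarz, $1/4\le C\eta J^{1+a/\kappa}$. Combining this with (14),

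$$N\eta^A\ge c,\qquad A=d-n+\frac{n-\kappa}2+\frac\kappa{\kappa+a}.$$

On the event (14), the error is therefore at least $cN^{-1/A}$. If $\kappa=n=1$, then $1/A=\gamma(1+a)$. Otherwise $1/A\to\gamma(2)$ as $\kappa\downarrow2-a$, so we can choose $\kappa$ with $1/A\le\gamma'$. ∎

### F. Proof of Proposition 4

The function $h=\mu_{P^*}-\mu_{\hat P}$ factors as $F(s)e^{-|x'|^2/(2b^2)}$. Expanding the exponentials gives

$$b^2F(s)\longrightarrow\frac s8-\frac7{32}\qquad\text{in }C^1[-1,1]\text{ as }b\to\infty.$$

For large fixed $b$, we therefore have $F\le-c$ and $F'\ge c$ on $[-1,1]$. In particular, $h(x)\ge F(s)+c|x'|^2$ on $\mathcal X$. Put

$$f=\frac{h-F(-1)}{F(1/2)-F(-1)}.$$

Then $f\ge0$ on $\mathcal X$, and $f\ge1+c(s-\tfrac12+|x'|^2)$ for $s>\tfrac12$.

Every feasible $P$ satisfies $\int h\,d(P-\hat P)\le\epsilon^2=\int h\,d(P^*-\hat P)$. Hence $\int f\,dP\le\int f\,dP^*=3/4$. Since $\int\bar l\,dP^*=3/4$, Lemma 2 gives $V=3/4$. The same inequalities give

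$$V(Z)\le\frac3{4(1+cm_Z)},\qquad m_Z=\min\{s-\tfrac12+|x'|^2:\ (s,x')\in Z,\ s>\tfrac12\},$$

where the minimum of the empty set is $\infty$.

On the grid, $m_Z\ge1/(2j)\ge c|Z|^{-1/d}$. For uniform samples, $\Pr(m_Z\le\eta)\le CN\eta^{(d+1)/2}$. These facts prove both lower bounds.

Finally, the cost has $d-1$ smooth directions at both atoms of $P^*$, by the interior ball argument of Sec. III. Integrating the tail bound in Proposition 2(a) gives the upper bound. ∎
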